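# Limit Distribution of the Quasi-Process Estimator of the Optimal Dividend Barrier

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shimizu and Shiraishi estimate the optimal dividend barrier of a Lévy insurance risk process by maximizing the average dividends of $\alpha_n$ paths, obtained by shuffling increments observed with step $h$ up to time $T$. Their main theorem is consistency when $\alpha_n$ grows faster than the sample size. We show that $\alpha_n\to\infty$ suffices, and we find the limit distribution of the same estimator. With a Brownian component, the error is asymptotically the sum of a Gaussian term of order $T^{-1/2}$, an independent Chernoff term of order $\alpha_n^{-1/3}$, and an explicit negative bias of order $\sqrt h$. No relation between the three rates is required. Without a Brownian component, and for sufficiently fine sampling, the rate is $(T\wedge\alpha_n)^{-1/3}$ and the limit is Chernoff's law.

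## 1 Introduction

In the dividend problem of de Finetti (1957), an insurer maximizes the expected discounted dividends paid before ruin. A barrier strategy pays out all surplus above a level $\vartheta$. For a spectrally negative Lévy surplus, Avram, Palmowski and Pistorius (2007) expressed its value through scale functions, and Loeffen (2008) gave conditions under which the best barrier $\vartheta_0$ is optimal among all strategies. In practice $\vartheta_0$ has to be estimated from a single trajectory.

Shiraishi and Lu (2018) studied this estimation problem in the Cramér–Lundberg model. For Lévy risk processes, Shimizu and Shiraishi (2022) proposed to permute the $n$ observed increments $\alpha_n$ times and to maximize the average dividends of the resulting *quasi-processes*. Their Theorem 2 states consistency when $\alpha_n/n\to\infty$, without a rate.

The September 2026 revision of their companion paper (Shimizu and Shiraishi, 2026) stresses that quasi-processes are independent only conditionally on the data. It proves consistency for contrasts that are Lipschitz in the parameter, and normality for smooth contrasts under an assumed central limit theorem for the score. It asserts neither property for the dividend contrast, which is discontinuous. In related work, Irie and Shimizu (2024) prove asymptotic normality for estimators of a fixed Laguerre truncation of the scale function. Christensen, Strauch and Trottner (2021) bound the regret of estimated reflection boundaries in ergodic control problems.

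We determine the limit law of the original, unsmoothed estimator $\hat\vartheta_n$. If the surplus has volatility $\sigma>0$, Theorem 2 says that, in distribution,
$$
\hat\vartheta_n-\vartheta_0\approx\frac{\Sigma}{\sqrt T}\,\mathcal N+\frac{(2\kappa/J)^{2/3}}{\alpha_n^{1/3}}\,\mathcal C-2\beta\sigma\sqrt h .
$$
Here $\mathcal N$ is standard normal, $\mathcal C$ is an independent Chernoff variable, $\beta=-\zeta(1/2)/\sqrt{2\pi}\approx0.5826$, and the other constants are explicit. In particular, the permutation error is negligible at the scale $T^{-1/2}$ exactly when $\alpha_n\gg T^{3/2}$. For smooth contrasts the corresponding condition of Shimizu and Shiraishi (2026) is $\alpha_n\gg T$. If $\sigma=0$, Theorem 3 shows that the limit is non-normal however many permutations are used.

The proofs start from the observation that the discounted dividends plus $\vartheta$ are monotone in $\vartheta$ on every path. We separate permutation error from sampling error by a U-statistic, as in Shimizu and Shiraishi (2026). We then use Hoeffding's (1948) decomposition and the cube-root method of Chernoff (1964) and Kim and Pollard (1990); see also Chiang and Rafi (2026) for cube-root terms under multiway dependence. The constant $\beta$ comes from the continuity corrections of Chernoff (1965), Siegmund (1979), Broadie, Glasserman and Kou (1997), and Dia and Lamberton (2010). Locating the maximizer requires differences of values up to an error $o(h)$, which we obtain from a discrete scale function.

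Section 2 describes the model and Section 3 the estimator. Section 4 states the results, Section 5 compares them with published simulations, and Section 6 contains the proofs.

## 2 Optimal Dividend Barrier

The surplus is
$$
X_t=u+Y_t,\qquad Y_t=ct+\sigma B_t-S_t,
$$
where $u,c>0$, $\sigma\ge0$ and $B$ is a Brownian motion. The process $S$ is an independent driftless subordinator whose Lévy measure satisfies $\int(y\vee y^2)\,\nu(dy)<\infty$. No net profit condition is needed.

Fix a discount rate $r>0$ and let $\Theta=(u,\bar\vartheta)$. For a càdlàg path $x$ with $x_0\le\vartheta$, put $\bar x_t=\sup_{s\le t}x_s$ and
$$
\xi^\vartheta_t=(\bar x_t-\vartheta)^+,\qquad \tau^\vartheta=\inf\{t:x_t<\xi_t^\vartheta\},\qquad H^\vartheta(x)=\int_{[0,\tau^\vartheta)}e^{-rt}\,d\xi_t^\vartheta .
$$
Let $v(\vartheta)=\mathbb E H^\vartheta(X)$, and write $v_q$ when $r$ is replaced by $q>0$.

**Assumption 1.** The function $v$ has a unique maximizer $\vartheta_0$ on $\bar\Theta$, and $\vartheta_0\in\Theta$.

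**Assumption 2.** The function $v$ is twice differentiable at $\vartheta_0$, and $J:=-v''(\vartheta_0)>0$.

Let $\psi(s)=\log\mathbb Ee^{sY_1}$ and let $\Phi=\Phi_q>0$ solve $\psi(\Phi)=q$. Let $\mathbb P^\Phi$ be the measure with density process $e^{\Phi Y_t-qt}$. The scale function $W_q$ vanishes on $(-\infty,0)$, is absolutely continuous on $[0,\infty)$, and has Laplace transform $1/(\psi-q)$. We write $W=W_r$, and $W_q'$ for the right derivative.

Put $\tau_y^+=\inf\{t:x_t>y\}$. We use the following facts (Kyprianou, 2014, Chapters 8 and 10), valid for every initial value $u\ge0$ and all $y,\vartheta\ge u$:
$$
v_q(\vartheta)=\frac{W_q(u)}{W_q'(\vartheta)},\qquad \mathbb E\Big[e^{-q\tau_y^+};\inf_{t\le\tau_y^+}X_t\ge0\Big]=\frac{W_q(u)}{W_q(y)},\tag{1}
$$
$$
W_q(x)=\frac{e^{\Phi x}}{\psi'(\Phi)}\,\mathbb P^\Phi\big(\inf_tY_t\ge-x\big)=\frac{e^{\Phi x}}{\psi'(\Phi)}-\pi(-x).\tag{2}
$$
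Here $\pi$ is the density of $\int_0^\infty e^{-qt}\mathbb P(Y_t\in\cdot)\,dt$.

By (1), $W_q(x-y)/W_q(x)$ is nondecreasing in $x$, so $W_q'/W_q$ is nonincreasing. Under Assumptions 1 and 2, $W'$ is Lipschitz near $\vartheta_0$, $W''(\vartheta_0)=0$, and $W'''(\vartheta_0)=JW'(\vartheta_0)/v(\vartheta_0)$.

With $\bar\nu(y)=\nu((y,\infty))$, Laplace inversion gives
$$
\tfrac12\sigma^2W_q'+cW_q=1+(q+\bar\nu)*W_q\quad\text{on }(0,\infty).\tag{3}
$$
If $\sigma=0$, then $W_q(0)=1/c$. If $\sigma>0$, then $W_q(0)=0$ and $W_q'(0)=2/\sigma^2$, and (3) shows that $W_q\in C^2[0,\infty)$ with derivatives $O(e^{\Phi x})$. In that case (3) also shows that the one-sided derivatives of $W''$ at $x$ differ by $4\sigma^{-4}\nu(\{x\})$. Hence Assumption 2 implies $\nu(\{\vartheta_0\})=0$ when $\sigma>0$.

## 3 Estimation of Optimal Dividend Barrier

We observe $\Delta_k=X_{kh}-X_{(k-1)h}$ for $k\le n$, where $h=h_n$ and $T=nh$. A generic increment is denoted by $\Delta$. For a permutation $i$, the quasi-process is $\hat X^{i,n}_t=u+\sum_{k\le n}\Delta_{i(k)}\mathbf 1_{\{kh\le t\}}$.

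**Definition 1** (Shimizu and Shiraishi, 2022). Draw $\alpha_n$ independent uniform permutations $i_1,\dots,i_{\alpha_n}$, independently of $X$. The estimator $\hat\vartheta_n$ is any measurable maximizer on $\bar\Theta$ of
$$
\mathbb M_n(\vartheta)=\frac1{\alpha_n}\sum_{j=1}^{\alpha_n}H^\vartheta(\hat X^{i_j,n}).
$$

**Assumption 3.** $h\to0$, $T\to\infty$ and $\alpha_n\to\infty$.

For the unpermuted sequence $(\Delta_k)_{k\ge1}$, with filtration $(\mathcal F_k)$, put $U_0=u$ and
$$
U_k=(U_{k-1}+\Delta_k)\wedge\vartheta,\quad D_k=(U_{k-1}+\Delta_k-\vartheta)^+,\quad N=N^\vartheta=\min\{k:U_k<0\}.
$$
The discounted dividends of the first $m$ steps are $H_m^\vartheta=\sum_{k\le m\wedge N}e^{-rkh}D_k$. Thus $H^\vartheta(\hat X^{i,n})$ is $H_n^\vartheta$ evaluated at the permuted increments. Let $v_h(\vartheta)=\mathbb EH_\infty^\vartheta$, and write $v_{h,q}$ for the rate $q$.

**Lemma 1.**

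(a) For every path, $\vartheta\mapsto H^\vartheta(x)+\vartheta$ is nondecreasing and right-continuous.

(b) For each $j\ge1$, $\|\sup_\vartheta(H_\infty^\vartheta-H_k^\vartheta)\|_j\lesssim e^{-rkh}$, uniformly in $k\ge0$, $h$ and $u$.

(c) For every $\vartheta\ge u$, $v_{h,q}(\vartheta)\to v_q(\vartheta)$ as $h\to0$.

By (a), $\mathbb M_n$ is upper semicontinuous, so its maximum is attained.

For $F=F(\Delta_1,\dots,\Delta_m)$ with $m\le n$, let $\mathbb U_nF$ be its average over all $n!$ permutations. Its linear part is
$$
\mathbb L_nF=\frac1n\sum_{k=1}^n\sum_{j=1}^m\phi_j(\Delta_k),\qquad\phi_j(z)=\mathbb E[F\mid\Delta_j=z]-\mathbb EF .
$$
In Hoeffding's decomposition, the variance of the order-$j$ component of $\mathbb U_nF$ is $\binom mj/\binom nj\le(m/n)^j$ times that of the order-$j$ component of the symmetrized $F$. Hence
$$
\|\mathbb L_nF\|_2\le\|\mathbb U_nF-\mathbb EF\|_2\le\sqrt{\tfrac mn}\,\|F\|_2,\qquad\|\mathbb U_nF-\mathbb EF-\mathbb L_nF\|_2\le\tfrac mn\|F\|_2 .\tag{4}
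$$

## 4 Asymptotic Results

**Theorem 1.** Under Assumptions 1 and 3, $\hat\vartheta_n\to\vartheta_0$ in probability.

From now on Assumptions 1–3 are in force. When $\sigma=0$, and only then, we add the following.

**Assumption 4** (for $\sigma=0$). Near $\vartheta_0$, $\nu$ has a density $p$ that is continuous and positive at $\vartheta_0$. Moreover, $h(T\wedge\alpha_n)^{2/3}\to0$.

Define
$$
\epsilon=\begin{cases}T^{-1/2}+\alpha_n^{-1/3}+\sqrt h,&\sigma>0,\\ T^{-1/3}+\alpha_n^{-1/3},&\sigma=0,\end{cases}\qquad L=\frac6r\log\frac1\epsilon,\qquad m=\lceil L/h\rceil .
$$
Then $m/n\lesssim L/T\to0$. By Lemma 1(b), truncation at step $m$ costs $O(\epsilon^6)$.

Below, $\delta=\delta_n\to0$ is an arbitrary sequence with $\delta\ge\epsilon$, and $I_\delta=[\vartheta_0-\delta,\vartheta_0+\delta]$. Let $\mathcal G_\delta$ consist of $2\lceil\delta^{-3/2}\rceil+1$ equally spaced points of $I_\delta$, including its endpoints. A random function $R$ is called *negligible* if $\mathbb E\max_{\mathcal G_\delta}|R|=o(\delta^{3/2}\epsilon^{1/2})$.

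The next lemma constructs a scale function for the random walk. For $q\in\{r,2r\}$, put $P_hf(x)=e^{-qh}\mathbb Ef(x+\Delta)$ and
$$
G_\vartheta=h\sum_{k\ge0}e^{-qkh}\,\mathbb P(U_k\in\cdot,\ k<N),\qquad \mu_\vartheta(dw)=\frac{\sum_{k\ge1}e^{-qkh}\,\mathbb P(D_k>w,\ k\le N)}{v_{h,q}(\vartheta)}\,dw .
$$
The measure $G_\vartheta$ has bounded mass, and $\mu_\vartheta$ is a probability measure on $(0,\infty)$.

**Lemma 2.** For small $h$ there are a probability density $\rho$, vanishing on $(-\infty,0]$, and a nondecreasing function $V\lesssim e^{\Phi x}$, vanishing on $(-\infty,0)$, such that
$$
P_hV(x)-V(x)=h\rho(-x),\qquad x\in\mathbb R .
$$
With $\tilde W(x)=\int W_q(x+y)\rho(y)\,dy$ and $g=V-\tilde W$, the following hold.

(a) If $\sigma=0$, then $\rho$ and $\mu_\vartheta$ are carried by $[0,ch]$, and $W_q\le V\le W_q(\cdot+ch)$.

(b) If $\sigma>0$, then $\rho$ and $\mu_\vartheta$ give mass $O(e^{-y})$ to $(y\sqrt h,\infty)$. In units of $\sigma\sqrt h$, both converge weakly to the same law, which has mean $\beta$. These statements are uniform in $\vartheta\in\bar\Theta$. Moreover, $g\in C^1(0,\infty)$ and
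$$
|g(x)|\lesssim\frac h{\sqrt h+|x|},\qquad|g'(x)|\lesssim\frac h{x^2}\ \ (x>0),\qquad g'(x)=o(h)\ \text{ as }(x,h)\to(\vartheta_0,0).
$$

The next three lemmas describe the bias, the permutation error and the sampling error, in that order. Let $f_\vartheta(x)$ denote $v_h(\vartheta)$ with initial value $x\in[0,\vartheta]$.

**Lemma 3.** Uniformly in $\vartheta\in I_\delta$,
$$
v_h(\vartheta)-v_h(\vartheta_0)=-\tfrac J2(\vartheta-\vartheta_0)^2-2J\beta\sigma\sqrt h\,(\vartheta-\vartheta_0)+o(\delta^2),
$$
$$
v_{h,2r}(\vartheta)-v_{h,2r}(\vartheta_0)=v_{2r}'(\vartheta_0)(\vartheta-\vartheta_0)+o(\delta),\qquad f_\vartheta(\vartheta)\to\frac{W(\vartheta_0)}{W'(\vartheta_0)} .
$$

**Lemma 4.** The constant
$$
\kappa^2=\frac{2W(\vartheta_0)W_{2r}(u)}{W'(\vartheta_0)}\left\{\frac1{W_{2r}(\vartheta_0)}-\frac{W_{2r}''(\vartheta_0)}{W_{2r}'(\vartheta_0)^2}\right\}
$$
is positive. With $F^\vartheta=H_m^\vartheta+\vartheta$, uniformly over $a<b$ in $I_\delta$,
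$$
\mathbb E(F^b-F^a)^2=\kappa^2(b-a)+o(\delta),\qquad\mathbb E(F^b-F^a)^j=O(\delta)\quad(j=1,4).
$$

Put $\mathbb Z_nf=T^{-1}\sum_{k\le n}\{f(\Delta_k)-\mathbb Ef(\Delta)\}$ and $\mathbb F_n(a)=\mathbb Z_n\mathbf 1_{[-a,\infty)}$. Let $\chi(z)=(W'*W')(\vartheta_0+z)$, where $W'=0$ on $(-\infty,0)$.

**Lemma 5.** Up to a negligible term, $(\mathbb U_n-\mathbb E)(H_m^\vartheta-H_m^{\vartheta_0})$ equals
$$
\Xi_n(\vartheta)=\frac{v(\vartheta_0)}{W'(\vartheta_0)}\times\begin{cases}(\vartheta-\vartheta_0)\,\mathbb Z_n\chi,&\sigma>0,\\ c^{-2}\{\mathbb F_n(\vartheta)-\mathbb F_n(\vartheta_0)\},&\sigma=0.\end{cases}
$$
Moreover, $\mathbb E\sup_{I_\delta}|\Xi_n|\lesssim\delta^{3/2}\epsilon^{1/2}$.

We now state the main results. Let $\mathbb B$ be a two-sided Brownian motion, let $\mathcal C=\arg\max_s\{\mathbb B(s)-s^2\}$, and let $\mathcal N$ be an independent standard normal variable.

**Theorem 2.** Let $\sigma>0$ and let Assumptions 1–3 hold. Put
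$$
\Sigma^2=\frac1{W'''(\vartheta_0)^2}\left[\sigma^2\chi'(0)^2+\int\{\chi(-y)-\chi(0)\}^2\,\nu(dy)\right].
$$
Then $\hat\vartheta_n-\vartheta_0=O_p(\epsilon)$. Along any subsequence on which $\epsilon^{-1}(T^{-1/2},\alpha_n^{-1/3},\sqrt h)\to(a_1,a_2,a_3)$,
$$
\frac{\hat\vartheta_n-\vartheta_0}{\epsilon}\leadsto a_1\Sigma\,\mathcal N+a_2\Big(\frac{2\kappa}J\Big)^{2/3}\mathcal C-2a_3\beta\sigma .
$$

**Corollary 1.** In the setting of Theorem 2, $\sqrt T(\hat\vartheta_n-\vartheta_0)\leadsto N(0,\Sigma^2)$ if and only if $\alpha_n/T^{3/2}\to\infty$ and $nh^2\to0$. If $\hat\sigma_n$ is consistent for $\sigma$, then $\hat\vartheta_n+2\beta\hat\sigma_n\sqrt h$ has this limit whenever $\alpha_n/T^{3/2}\to\infty$ and $nh^2=O(1)$.

**Theorem 3.** Let $\sigma=0$ and let Assumptions 1–4 hold. Put $\kappa_0=v(\vartheta_0)\sqrt{p(\vartheta_0)}/\{c^2W'(\vartheta_0)\}$. Then
$$
\Big(\frac{\kappa_0^2}T+\frac{\kappa^2}{\alpha_n}\Big)^{-1/3}(\hat\vartheta_n-\vartheta_0)\leadsto\Big(\frac2J\Big)^{2/3}\mathcal C .
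$$

Both theorems allow claims of infinite activity. For $\sigma=0$ and sampling coarser than in Assumption 4, we prove only consistency.

## 5 Numerical Comparison

We have run no new simulations. Shimizu and Shiraishi (2022, Table 1) simulate a model with $\sigma=2$ and $T=100$, and they observe a negative bias. Their values for $\alpha_n=1000$ compare with Theorem 2 as follows.

| $h$ | reported bias | $-2\beta\sigma\sqrt h$ |
|---|---|---|
| 1 | $-3.04$ | $-2.33$ |
| 0.1 | $-1.25$ | $-0.74$ |
| 0.01 | $-0.25$ | $-0.23$ |

The leading term accounts for the sign of the bias and for the larger part of its size. Its factor $2$ arises because discrete monitoring moves both the dividend barrier and the ruin level outwards by $\beta\sigma\sqrt h$.

## 6 Proofs

We first record two tools.

*Overshoots.* For $x,y\ge0$ and $h\le1$,
$$
\mathbb P(\Delta>x+y\sqrt h)\lesssim e^{-y}\,\mathbb P(\Delta>x).\tag{5}
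$$
If $\sigma=0$, this follows from $\Delta\le ch$. If $\sigma>0$, condition on $S_h$. By log-concavity, $\mathbb P(\mathcal N>a+y/\sigma)/\mathbb P(\mathcal N>a)$ decreases in $a$, and here $a=(x+S_h-ch)/(\sigma\sqrt h)\ge-c/\sigma$.

Integrating (5) in $x$, the measure $\mathbb P(D_k>w\mid\mathcal F_{k-1})\,dw$ has a fraction $O(e^{-y})$ of its mass above $y\sqrt h$. Thus, for fixed $j,C\ge0$ and small $h$,
$$
\mathbb E[D_k^{j+1}e^{CD_k}\mid\mathcal F_{k-1}]\lesssim h^{j/2}\,\mathbb E[D_k\mid\mathcal F_{k-1}].\tag{6}
$$

*Monotone processes.* Let $Z_i$ be i.i.d. nondecreasing right-continuous processes on $[a,b]$ with $Z_i(a)=0$. Then
$$
\mathbb E\sup_t\Big|\sum_i\{Z_i(t)-\mathbb EZ_i(t)\}\Big|^j\lesssim\mathbb E\Big(\sum_iZ_i(b)^2\Big)^{j/2},\qquad j=2,4.\tag{7}
$$
Indeed, the vector $Z=(Z_i)$ satisfies $|Z(t)-Z(s)|^2\le|Z(t)|^2-|Z(s)|^2$ for $s\le t$. Its range is therefore covered by $1+\eta^{-2}$ balls of radius $\eta|Z(b)|$. Symmetrization and the entropy bound give (7); see van der Vaart and Wellner (1996, Theorem 2.14.1).

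### 6.1 Proof of Lemma 1

We have $x_t-\xi_t^\vartheta=x_t\wedge\{\vartheta-(\bar x_t-x_t)\}$ and
$$
H^\vartheta(x)=\int_\vartheta^\infty e^{-r\tau_y^+}\mathbf 1_{\{\tau_y^+<\tau^\vartheta\}}\,dy.\tag{8}
$$
At time $\tau_y^+$ the path is positive and equals its running maximum. So the event in (8) says that $x\ge0$ and $\bar x-x\le\vartheta$ on $[0,\tau_y^+]$. Its indicator is nondecreasing and right-continuous in $\vartheta$. As the integrand is at most one, (a) follows.

The dividends paid after step $k$ are at most
$$
e^{-rkh}\int_0^\infty re^{-rt}\sup_{s\le t}(Y_{kh+s}-Y_{kh})\,dt .
$$
Since $Y_t\le ct+\sigma B_t$, this gives (b).

For (c), apply (8) to the skeleton $t\mapsto X_{h\lfloor t/h\rfloor}$. By right-continuity, its passage times converge to those of $X$ from above. A violation of the two constraints by $X$ before $\tau_y^+$ is seen on the grid for small $h$. If there is none, the constraints hold slightly beyond $\tau_y^+$, and hence hold for the skeleton. The integrands thus converge. They are dominated by $e^{-q\tau_y^+(X)}$, whose mean is $e^{-\Phi(y-u)}$. ∎

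### 6.2 Proof of Theorem 1

Fix $\vartheta$ and $t>0$, and truncate at step $\lceil t/h\rceil$. Given the data, the quasi-processes are i.i.d. Lemma 1(b) and (4) therefore yield
$$
\mathbb E|\mathbb M_n(\vartheta)-v_h(\vartheta)|\lesssim e^{-rt}+\alpha_n^{-1/2}+\sqrt{(t+h)/T}.
$$
With Lemma 1(c), $\mathbb M_n(\vartheta)\to v(\vartheta)$ in probability for every $\vartheta\ge u$.

By Lemma 1(a) and dominated convergence, $v$ is right-continuous. For each $\vartheta\in\bar\Theta\setminus\{\vartheta_0\}$, choose $\eta>0$ with $v(\vartheta+\eta)+2\eta<v(\vartheta_0)$. On $(\vartheta-\eta,\vartheta+\eta)$ we have $\mathbb M_n\le\mathbb M_n(\vartheta+\eta)+2\eta$. This is less than $\mathbb M_n(\vartheta_0)$ with probability tending to one. Finitely many such intervals cover any compact subset of $\bar\Theta\setminus\{\vartheta_0\}$. ∎

### 6.3 Proof of Lemma 2

*Construction.* Let $K=\min\{k:Y_{kh}>0\}$ and $\mathcal H=Y_{Kh}$. Put $\bar F(y)=\mathbb P^\Phi(\mathcal H\ge y)\mathbf 1_{\{y>0\}}$ and $\rho(y)=e^{-\Phi y}\bar F(y)/z_h$, where $z_h$ normalizes. Define
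$$
V(x)=C_he^{\Phi x}\,\mathbb P^\Phi\big(\min_kY_{kh}\ge-x\big),\qquad C_h=\frac{\int e^{\Phi y}\rho(y)\,dy}{\psi'(\Phi)}=\frac{h\,\mathbb E^\Phi K}{z_h}.
$$
The last equality is Wald's identity.

Splitting the walk at the first time of its maximum gives $\sum_k\mathbb P^\Phi(Y_{kh}\in\cdot)=\mathcal U_+*\mathcal U_-$. Here $\mathcal U_+$ is the renewal measure of $\mathcal H$, and $\mathcal U_-$ is the occupation measure before $K$. By duality, $\mathcal U_-/\mathbb E^\Phi K$ is the law of $\min_kY_{kh}$ (Feller, 1971, Chapter XII). Since $\mathcal U_+*\bar F=\mathbf 1_{(0,\infty)}$,
$$
h\sum_{k\ge0}e^{-qkh}\,\mathbb E\rho(-x-Y_{kh})=\frac{he^{\Phi x}}{z_h}\,\mathcal U_-((-\infty,-x))=C_he^{\Phi x}-V(x).\tag{9}
$$
The operator $P_h$ fixes $e^{\Phi x}$, so $P_hV-V=h\rho(-\cdot)$.

If $\sigma=0$, then $\mathcal H,D_k\le ch$ and $0\le\min_kY_{kh}-\inf_tY_t\le ch$. Together with (2), this proves (a).

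*The measures in (b).* Under $\mathbb P^\Phi$, $Y$ is again of the form in Section 2, so (5) gives $\mathbb P^\Phi(\mathcal H>y\sqrt h)\lesssim e^{-y}$. The same holds under $\mathbb P$ on $\{K<\infty\}$. Under both measures, $(Y_{kh}/(\sigma\sqrt h))_k$ converges in law to the standard Gaussian walk. Its first ladder epoch and height therefore converge too; call the limiting height $\mathcal H_0$. This gives the tail bound for $\rho$, and convergence to the density $\mathbb P(\mathcal H_0>y)/\mathbb E\mathcal H_0$. The mean of this density is $\mathbb E\mathcal H_0^2/(2\mathbb E\mathcal H_0)=\beta$ (Chernoff, 1965; Siegmund, 1979).

The tail bound for $\mu_\vartheta$ was shown before (6). By Lemma 1(a),(c) and continuity of $v_q$, $v_{h,q}$ is bounded away from zero on $\bar\Theta$. By (5), the first positive dividend then contributes mass $O(\sqrt h)$ to $\mu_\vartheta$. After each positive dividend the walk restarts at $\vartheta$. So the rest of $\mu_\vartheta$ has density proportional to
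$$
\mathbb E\big[e^{-qKh};\ \mathcal H>w,\ \min_{k\le K}Y_{kh}\ge-\vartheta\big],
$$
and it has the same limit as $\rho$, uniformly in $\vartheta\in\bar\Theta$.

*The function $g$.* For $x<0$, $|g(x)|=\tilde W(x)\lesssim\sqrt h\,e^{-|x|/(2\sqrt h)}$. Let $\pi_h$ be the density of $h\sum_{k\ge1}e^{-qkh}\mathbb P(Y_{kh}\in\cdot)$, and put $e_h=\pi_h-\pi$. By (2) and (9),
$$
g(x)=-\int e_h(-x-y)\rho(y)\,dy,\qquad x\ge0.\tag{10}
$$
Put $\Psi_h(s)=h\{q-\psi(is/\sqrt h)\}$ and $\Upsilon(z)=(e^z-1)^{-1}-z^{-1}$. Fourier inversion gives
$$
e_h(z)=\frac{\sqrt h}{2\pi}\int e^{-isz/\sqrt h}\,\Upsilon(\Psi_h(s))\,ds .
$$
Both $\operatorname{Re}\Psi_h(s)$ and $|\Psi_h(s)|$ are comparable to $h+s^2$. So $\Psi_h$ stays in a fixed sector of the right half-plane, on which $|\Upsilon^{(j)}(z)|\lesssim(1+|z|)^{-1-j}$. Hence $|e_h|\lesssim\sqrt h$, and $e_h$ vanishes at infinity. In the sense of distributions,
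$$
\frac{z^2}he_h'(z)=\frac i{2\pi}\int e^{-isz/\sqrt h}\{s\Upsilon(\Psi_h(s))\}''\,ds .
$$
We have $\Psi_h(s)\to\sigma^2s^2/2$ and
$$
\Psi_h'(s)=\sigma^2s+O(\sqrt h),\qquad\Psi_h''(s)=\sigma^2+\int y^2e^{-isy/\sqrt h}\,\nu(dy).
$$
The last integrand is therefore $O((1+|s|)^{-3})$. It follows that $e_h$ is $C^1$ off the origin, with $|e_h'(z)|\lesssim h/z^2$.

By dominated convergence, up to $o(1)$ in $L^1(ds)$,
$$
\{s\Upsilon(\Psi_h)\}''=\{s\Upsilon(\sigma^2s^2/2)\}''+s\Upsilon'(\sigma^2s^2/2)\int y^2e^{-isy/\sqrt h}\,\nu(dy).
$$
Consequently, uniformly in $z\ne0$,
$$
\frac{z^2}he_h'(z)=k_1\Big(\frac z{\sqrt h}\Big)+\int k_2\Big(\frac{z+y}{\sqrt h}\Big)y^2\,\nu(dy)+o(1),
$$
where $k_1,k_2$ are fixed continuous functions vanishing at infinity. As $\nu(\{\vartheta_0\})=0$, the right side tends to zero when $(z,h)\to(-\vartheta_0,0)$.

Substitution in (10) proves both claims about $g'$, and $|g|\lesssim\sqrt h$. Integrating $g'$ from infinity gives $|g(x)|\lesssim h/x$. ∎

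### 6.4 Proof of Lemma 3

Let $f$ vanish on $(-\infty,0)$, grow at most exponentially, and be absolutely continuous and nondecreasing on $[\vartheta,\infty)$. Telescoping $e^{-qkh}f(U_k)$ up to $N$ and taking expectations gives
$$
f(u)+\frac1h\int(P_hf-f)\,dG_\vartheta=v_{h,q}(\vartheta)\int f'(\vartheta+w)\,\mu_\vartheta(dw).\tag{11}
$$

*Case $\sigma>0$.* Take $f=V$. By Lemma 2,
$$
\frac{V(u)}{v_{h,q}(\vartheta)}=\int W_q'(\vartheta+w)\,(\rho*\mu_\vartheta)(dw)+o(h).\tag{12}
$$
The number $V(u)$ does not depend on $\vartheta$ and tends to $W_q(u)$. The measure $\rho*\mu_\vartheta$ has exponential tails on the scale $\sqrt h$. Its mean is $2\beta\sigma\sqrt h+o(\sqrt h)$, and its variance is $c_0h+o(h)$ for a constant $c_0$.

For $q=r$, Taylor's formula at $\vartheta_0$ turns the right side of (12) into
$$
W'(\vartheta_0)+\tfrac12W'''(\vartheta_0)\{(\vartheta-\vartheta_0+2\beta\sigma\sqrt h)^2+c_0h\}+o(\delta^2).
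$$
For $q=2r$ it becomes $W_{2r}'(\vartheta_0)+W_{2r}''(\vartheta_0)(\vartheta-\vartheta_0+2\beta\sigma\sqrt h)+o(\delta)$. Taking reciprocals gives both expansions.

Formula (12) uses only the tail bound on $\mu_\vartheta$, which holds for every initial value. With initial value $\vartheta$, it gives the limit of $f_\vartheta(\vartheta)$.

*Case $\sigma=0$.* Here $X_t-X_s\le c(t-s)$ for $s\le t$. The skeleton is ruined no earlier than $X$, and its running maximum is at least $\bar X-ch$. Conversely, if the skeleton is not ruined by a grid time, then $X\ge-ch$ and $\bar X-X\le\vartheta+2ch$ up to that time. Integration by parts for the lower bound, and (8) for the upper bound, give
$$
H^\vartheta(X)-ch\le H_\infty^\vartheta\le H^{\vartheta+2ch}(X+ch)+ch .
$$
For every discount rate $q$ and every initial value $u\in[0,\vartheta]$, therefore,
$$
\frac{W_q(u)}{W_q'(\vartheta)}-ch\le v_{h,q}(\vartheta)\le\frac{W_q(u+ch)}{W_q'(\vartheta+2ch)}+ch.\tag{13}
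$$
Since $h=o(\delta^2)$, the claims follow once $W_{2r}''(\vartheta_0)$ is known to exist.

The identity $W_{2r}=W+rW*W_{2r}$ gives $W_{2r}'(x)=W'(x)+r(dW*dW_{2r})([0,x])$. In particular, $W_{2r}'$ is continuous at $\vartheta_0$. On $(0,\infty)$ the measure $dW*dW_{2r}$ has density $(W'+W_{2r}')/c+W'*W_{2r}'$, which is continuous at $\vartheta_0$. Thus $W_{2r}''(\vartheta_0)$ exists. ∎

### 6.5 Proof of Lemma 4

Let $K_y=\min\{k:X_{kh}>y\}$, and let $D_k$ refer to the barrier $b$. By (8), at discount rate $q$ the dividends for $b$ minus those for $a$ equal $A_q-A_q'$, where
$$
A_q=\sum_{N^a<k\le N^b}e^{-qkh}D_k,\qquad A_q'=\int_a^be^{-qhK_y}\mathbf 1_{\{K_y<N^a\}}\,dy .
$$
The event $\{K_y<N^a\}$ lies between $\{\min_{k\le K_y}X_{kh}\ge y-a\}$ and $\{\min_{k\le K_y}X_{kh}\ge0\}$, on $\{K_y<\infty\}$. As $(y,h)\to(\vartheta_0,0)$, $hK_y\to\tau_{\vartheta_0}^+$ almost surely. When this limit is finite, the minimum tends to $\inf_{t\le\tau_{\vartheta_0}^+}X_t$, which by (1) has no atom at zero. Hence $\mathbb EA_q'=(b-a)W_q(u)/W_q(\vartheta_0)+o(\delta)$. With Lemma 3,
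$$
\mathbb EA_{2r}=\Big\{v_{2r}'(\vartheta_0)+\frac{W_{2r}(u)}{W_{2r}(\vartheta_0)}\Big\}(b-a)+o(\delta).
$$

Write $A_r=\sum_kd_k$ with $d_k=e^{-rkh}D_k\mathbf 1_{\{N^a<k\le N^b\}}$. If $d_k>0$, the walk restarts at $b$. So $e^{rkh}\sum_{j>k}d_j$ has conditional mean $f_b(b)$ and bounded conditional moments. By (6),
$$
\mathbb EA_r^2=\{2f_b(b)+O(\sqrt h)\}\,\mathbb EA_{2r},\qquad \mathbb EA_r^4\le4\sum_k\mathbb E\Big[d_k\Big(\sum_{j\ge k}d_j\Big)^3\Big]\lesssim\mathbb EA_{2r}.
$$
Since $\|F^b-F^a-A_r\|_4=O(\delta)$, the second and fourth moment estimates follow. The first moment estimate follows from Lemma 3.

For positivity, put $\lambda=W_{2r}'/W_{2r}$. We must show that $\lambda'(\vartheta_0)<0$. Differentiating (3) gives
$$
\tfrac12\sigma^2(\lambda'+\lambda^2)(x)+c\lambda(x)=2r+\int\Big\{1-\frac{W_{2r}(x-y)}{W_{2r}(x)}\Big\}\,\nu(dy),
$$
and the integrand is nonincreasing in $x$.

If $\sigma=0$, this gives $c\{\lambda(x)-\lambda(x')\}\ge\nu((x,x'])W_{2r}(0)/W_{2r}(x')$ for $x<x'$. So $p(\vartheta_0)>0$ suffices.

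If $\sigma>0$ and $\lambda'(\vartheta_0)=0$, it gives $0\le-\lambda'\lesssim\lambda-\lambda(\vartheta_0)$ on compact subsets of $(0,\vartheta_0]$. By Gronwall's inequality $\lambda$ is then constant there, contradicting $\lambda(0+)=\infty$. ∎

### 6.6 Proof of Lemma 5

Throughout, $q=r$. We use two criteria.

**(N1)** If $\sup_\vartheta\|R(\vartheta)\|_2\lesssim\delta^2\epsilon\sqrt L$, then $R$ is negligible. Indeed, $\mathbb E\max_{\mathcal G_\delta}|R|\lesssim\delta^{5/4}\epsilon\sqrt L$.

**(N2)** If $|r_\vartheta|\le b$ and $\operatorname{Var}r_\vartheta(\Delta)\le hs^2$, then Bernstein's inequality gives $\mathbb E\max_{\mathcal G_\delta}|\mathbb Z_nr_\vartheta|\lesssim s\sqrt{L/T}+bL/T$. If this is $o(\epsilon^2)$, then $\mathbb Z_nr_\vartheta$ is negligible.

**Step 1: removing the nonlinear part.** Put $R(\vartheta)=(\mathbb U_n-\mathbb E-\mathbb L_n)F^\vartheta$. Since $F^\vartheta$ is monotone, (4) and Lemma 4 give, for every partition $(t_j)$ of $I_\delta$,
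$$
\sum_j\|R(t_{j+1})-R(t_j)\|_2^2\le(m/n)^2\,\mathbb E(F^{\vartheta_0+\delta}-F^{\vartheta_0-\delta})^2\lesssim L^2\delta/T^2 .
$$
Apply this on each of the $O(L)$ dyadic levels of the grid, as in the Rademacher–Menshov inequality. We get $\mathbb E\max_{\mathcal G_\delta}|R-R(\vartheta_0)|\lesssim L^2\sqrt\delta\,\epsilon^2$, so $R-R(\vartheta_0)$ is negligible.

**Step 2: the kernel of the linear part.** If $\sigma>0$, let $f=V/W'(\vartheta_0)$. If $\sigma=0$, let $f=f_\vartheta$, extended by zero below $0$ and with slope one above $\vartheta$. In both cases $P_hf=f$ on $[0,\vartheta]$. Telescoping gives
$$
H_k^\vartheta=f(u)+M_k+Q_k-e^{-rkh}f(U_k)\mathbf 1_{\{k<N\}},\tag{14}
$$
where
$$
M_k=\sum_{j\le k\wedge N}e^{-rjh}\{f(U_{j-1}+\Delta_j)-e^{rh}f(U_{j-1})\}
$$
is a martingale and
$$
Q_k=\sum_{j\le k\wedge N}e^{-rjh}\{D_j-f(\vartheta+D_j)+f(\vartheta)\}.
$$

If $\sigma=0$, then $Q=0$. If $\sigma>0$, Lemma 2 and $W''(\vartheta_0)=0$ give $|1-f'(\vartheta+w)|\lesssim(\delta^2+w^2)e^{\Phi w}$ for $w\ge0$. Expanding the square and using (6) and Lemma 1(b), we obtain for $l>k$
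$$
\mathbb E(Q_l-Q_k)^2\lesssim\delta^4\sum_{j>k}e^{-2rjh}\,\mathbb E[D_j;\,j\le N]\lesssim\delta^4e^{-2rkh}.
$$
By (4) and (N1), the last two terms of (14) contribute negligibly to $\mathbb L_nH_m^\vartheta$. Also, (14) gives $\|M_l-M_k\|_2\lesssim e^{-rkh}$.

Conditioning on $\Delta_j$ removes every martingale difference except the $j$th. Hence $\mathbb L_nM_m$ equals $e^{-rh}\mathbb Z_n\varphi_\vartheta$, where
$$
\varphi_\vartheta(z)=\int f(y+z)\,G_\vartheta(dy),
$$
except that the sum defining $G_\vartheta$ is stopped after $m$ terms. By the Cauchy–Schwarz inequality, the $i$th omitted block of $m$ terms contributes $O(\sqrt{m/n}\,\|M_{(i+1)m}-M_{im}\|_2)$ in $L^2$. The total is $O(\epsilon^6)$. It thus suffices to prove the lemma for $\mathbb Z_n(\varphi_\vartheta-\varphi_{\vartheta_0})$; the bound on $\Xi_n$ then allows us to drop the factor $e^{-rh}$.

**Step 3: an exact formula.** Put $\bar V(x)=\int_0^{x^+}V$, and apply (11) to $\bar V(\cdot-y)$ for $y\ge0$. Since $P_h\bar V(x)-\bar V(x)=h\int_{-x}^\infty\rho$,
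$$
(G_\vartheta*\rho)([y,\infty))=v_h(\vartheta)\int V(\vartheta+w-y)\,\mu_\vartheta(dw)-\bar V(u-y).\tag{15}
$$
This is a discrete analogue of the resolvent formula of Pistorius (2004). It yields
$$
\tilde\varphi_\vartheta(z):=\int\tilde W(y+z)\,G_\vartheta(dy)=v_h(\vartheta)\int\Gamma(\vartheta+w,z)\,\mu_\vartheta(dw)-\ell(z),\tag{16}
$$
where
$$
\Gamma(a,z)=\int_{[0,a]}W(a-x+z)\,dV(x),\qquad\ell(z)=\int_0^uW(y+z)V(u-y)\,dy .
$$
The function $\ell$ does not depend on $\vartheta$, and it is Lipschitz on $(-\infty,1]$ uniformly in $h$.

**Step 4: the case $\sigma>0$.** Here $W'(\vartheta_0)\varphi_\vartheta=\tilde\varphi_\vartheta+r_\vartheta$, with $r_\vartheta(z)=\int g(y+z)\,G_\vartheta(dy)$. We first show that $\mathbb Z_nr_\vartheta$ is negligible.

By (15) and Lemma 2, $G_\vartheta*\rho$ gives mass $O(\sqrt h)$ to every interval of length $\sqrt h$. By the tail bound on $\rho$, so does $G_\vartheta$. Thus $|r_\vartheta|\lesssim h\log(1/h)$.

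Next let $\sqrt h\le y\le\bar\vartheta$. From any point of $[0,y]$, the Brownian component causes ruin within $\lceil y^2/h\rceil$ steps with probability bounded away from zero. So $G_\vartheta([0,y])\lesssim y^2$. For $|z|\le h^{2/5}$, splitting the integral at $2h^{2/5}$ gives
$$
|r_\vartheta(z)-r_\vartheta(0)|\lesssim h^{1/2}h^{4/5}+h^{7/5}\int_{y>2h^{2/5}}y^{-2}\,G_\vartheta(dy)\lesssim h^{13/10}.
$$
Since $\mathbb E\Delta^2\lesssim h$, we have $\mathbb P(|\Delta|>h^{2/5})\lesssim h^{1/5}$. Hence $\operatorname{Var}r_\vartheta(\Delta)\lesssim h^{11/5}\log^2(1/h)$. As $L\lesssim\log(1/h)$, the bound in (N2) is $o(\sqrt{h/T}+1/T)=o(\epsilon^2)$.

We turn to $\tilde\varphi_\vartheta$. For $a\ge\vartheta_0/2$, $\Gamma(a,z)$ is absolutely continuous in $a$, with derivative
$$
\gamma_a(z)=W(z)V'(a)+\int_{[0,a]}W'(a-x+z)\,dV(x).
$$
For $|z|<\vartheta_0/4$,
$$
\gamma_a'(z)=W'(z^+)V'(a-z^-)+\int_{[0,a-z^-]}W''(a-x+z)\,dV(x).
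$$
These formulas show that, for all $z$,
$$
|\Gamma(a,z)-\Gamma(a,0)|+|\gamma_a(z)-\gamma_a(0)|\lesssim|z|e^{C(a+z^+)} .
$$
So $\mathbb Z_n\Gamma(a,\cdot)$ and $\mathbb Z_n\gamma_a$ have $L^2$ norm $O(e^{Ca}T^{-1/2})$. Likewise $\|\mathbb Z_n\chi\|_2\lesssim T^{-1/2}$, which gives the bound on $\Xi_n$.

By Lemma 2, $V\to W$ locally uniformly, and $V'\to W'$ locally uniformly on $(0,\infty)$. Hence $\gamma_a'(z)\to\chi'(0)$ as $(a,h,z)\to(\vartheta_0,0,0)$. Since $W'$ has locally bounded variation, integration by parts also gives $\gamma_a\to\chi$ uniformly on $(-\infty,0]$ as $(a,h)\to(\vartheta_0,0)$. Combining these facts with $\mathbb E\Delta^2\lesssim h$ and the upper tail bound (5), we get $\operatorname{Var}(\gamma_a-\chi)(\Delta)=o(h)$. That is,
$$
\|\mathbb Z_n(\gamma_a-\chi)\|_2=o(T^{-1/2})\quad\text{as }(a,h)\to(\vartheta_0,0).\tag{17}
$$

By Lemma 3 and (N1), we may replace $v_h(\vartheta)$ by $v_h(\vartheta_0)$ in (16). Moreover,
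$$
\int\mathbb Z_n\Gamma(\vartheta+w,\cdot)\,\mu_\vartheta(dw)=\mathbb Z_n\Gamma(\vartheta_0,\cdot)+\Big\{\vartheta-\vartheta_0+\int w\,\mu_\vartheta(dw)\Big\}\mathbb Z_n\chi+R(\vartheta),
$$
where the tail bound on $\mu_\vartheta$ gives
$$
\sup_{I_\delta}|R|\lesssim\int_{\vartheta_0-\delta}^\infty e^{-(a-\vartheta_0)/\delta}\,|\mathbb Z_n(\gamma_a-\chi)|\,da .
$$
By (17), this has mean $o(\delta\epsilon)$. Finally, $\int w\,\mu_\vartheta(dw)=\beta\sigma\sqrt h+o(\sqrt h)$ uniformly in $\vartheta$. Subtracting the value at $\vartheta_0$ proves the lemma for $\sigma>0$.

**Step 5: the case $\sigma=0$.** The Mecke formula gives $\mathbb E[S_h\phi(S_h)]=h\int y\,\mathbb E\phi(S_h+y)\,\nu(dy)$. Also $\mathbb P(S_h>\eta)=O(h)$ for fixed $\eta>0$. Taking for $\phi$ the indicator of an interval, we obtain
$$
\mathbb P(-\Delta\in I)\lesssim h(|I|+h),\qquad\mathbb P(-\Delta\in I)=hp(\vartheta_0)|I|+o(h\delta).\tag{18}
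$$
The first estimate holds for intervals in a fixed neighbourhood of $\vartheta_0$, and the second for intervals in $I_\delta$. By (7), uniformly in small $x\ge0$,
$$
\mathbb E\sup_{\vartheta\in I_\delta}|\mathbb F_n(\vartheta-x)-\mathbb F_n(\vartheta_0-x)|\lesssim\sqrt{\delta/T}\le\delta^{3/2}\epsilon^{1/2}.\tag{19}
$$
This includes the bound on $\Xi_n$.

Let $\Omega$ be the distribution function of $dW*dW$. This measure has an atom $c^{-2}$ at zero and density $\omega=2W'/c+W'*W'$, which is locally bounded on $(0,\infty)$. The density is also Lipschitz near $\vartheta_0$. To see this, split $W'=W'\mathbf 1_{(0,\eta)}+W'\mathbf 1_{[\eta,\infty)}$ with $\eta$ small. The convolution square of the first part vanishes near $\vartheta_0$. The cross term is Lipschitz there because $W'$ is. The square of the second part is locally Lipschitz because that part has locally bounded variation.

By (13) and Lemma 2(a), for $x\le\vartheta+ch$,
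$$
\tilde W(x-ch)-Ch\le W'(\vartheta)f_\vartheta(x)\le\tilde W(x+ch)+Ch .
$$
Lemma 2(a) also gives $\Gamma(a,z)\le\Omega(a+z+ch)$ for all $z$, and $\Gamma(a,z)\ge\Omega(a+z)$ for $z\le0$. By (13), $v_h(\vartheta)=v(\vartheta)+O(h)$. So (16) yields, for $z\le ch$,
$$
W'(\vartheta)\varphi_\vartheta(z)=v(\vartheta)\Omega(\vartheta+z)-\ell(z)+r_\vartheta(z),
$$
$$
|r_\vartheta(z)|\lesssim h+\Omega(\vartheta+z+3ch)-\Omega(\vartheta+z-3ch).
$$

Fix a small $\eta>0$. The part of $d\Omega$ above $\eta$ contributes $O(h)$ to the last increment. The part on $[0,\eta]$ contributes a bounded amount whose mean at $z=\Delta$ is $O(h^2)$, by (18). Hence $\mathbb Er_\vartheta(\Delta)^2\lesssim h^2$. The bound in (N2) is then $O(\sqrt{hL/T}+L/T)=o(\epsilon^2)$, since $1/T\le\epsilon^3$.

Since $|\Omega(\vartheta+z)-\Omega(\vartheta)|\lesssim|z|$ for $z\le ch$, both $\mathbb Z_n\Omega(\vartheta+\cdot)$ and $\mathbb Z_n\ell$ have $L^2$ norm $O(T^{-1/2})$. By (N1), we may replace $v(\vartheta)$ and $W'(\vartheta)$ by their values at $\vartheta_0$, from which they differ by $O(\delta^2)$. It remains to expand
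$$
\mathbb Z_n\Omega(\vartheta+\cdot)=c^{-2}\mathbb F_n(\vartheta)+\int_0^\eta\omega(x)\mathbb F_n(\vartheta-x)\,dx+\int_\eta^\infty\omega(x)\mathbb F_n(\vartheta-x)\,dx .
$$
The last term has $\vartheta$-derivative $\mathbb Z_n[(\omega\mathbf 1_{(\eta,\infty)})(\vartheta+\cdot)]$. This has $L^2$ norm $O_\eta(T^{-1/2})$, because $\omega$ is Lipschitz near $\vartheta_0$. So the oscillation of that term on $I_\delta$ is negligible. By (19), the middle term has mean oscillation at most $C\delta^{3/2}\epsilon^{1/2}\int_0^\eta\omega$. Letting $\eta\to0$ completes the proof. ∎

### 6.7 Proof of Theorems 2 and 3 and of Corollary 1

Let $\tilde{\mathbb M}_n$ be the contrast truncated at step $m$. By Lemma 1(b), $\sup|\mathbb M_n-\tilde{\mathbb M}_n|=O_p(\epsilon^6)$. Write
$$
\tilde{\mathbb M}_n(\vartheta)=\mathbb EH_m^\vartheta+(\mathbb U_n-\mathbb E)H_m^\vartheta+\mathbb D_n(\vartheta).\tag{20}
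$$
Given the data, $\mathbb D_n$ is a centred average of $\alpha_n$ i.i.d. monotone processes, namely $F^\vartheta$ evaluated at the permuted increments.

*Rate.* By (7) and Lemma 4, $\mathbb E\sup_{I_\delta}|\mathbb D_n-\mathbb D_n(\vartheta_0)|\lesssim\sqrt{\delta/\alpha_n}$. With Lemma 5, the random part of $\tilde{\mathbb M}_n-\tilde{\mathbb M}_n(\vartheta_0)$ has expected maximum modulus $O(\delta^{3/2}\epsilon^{1/2})$ on $\mathcal G_\delta$. Since the sequence $\delta_n$ was arbitrary, this holds uniformly in $\epsilon\le\delta\le\delta_0$, for some $\delta_0>0$ and all large $n$.

In the same way, Lemma 3 gives constants $j_0$ and $\delta_0$ such that, for $2^{j_0}\epsilon\le\delta\le\delta_0$ and large $n$,
$$
\mathbb EH_m^\vartheta-\mathbb EH_m^{\vartheta_0}\le-J\delta^2/40\qquad\text{when }\delta/3\le|\vartheta-\vartheta_0|\le\delta .
$$

Let $\delta=2^j\epsilon$ be in this range. Suppose that $\delta/2<|\hat\vartheta_n-\vartheta_0|\le\delta$ and that the truncation error is at most $\epsilon^5$. By Lemma 1(a), the first grid point $\vartheta\ge\hat\vartheta_n$ satisfies
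$$
\tilde{\mathbb M}_n(\vartheta)\ge\tilde{\mathbb M}_n(\vartheta_0)-\delta^{5/2}-2\epsilon^5 .
$$
By Markov's inequality, this event has probability $O(2^{-j/2})$. Summing over $j$ and using Theorem 1, we obtain $\hat\vartheta_n-\vartheta_0=O_p(\epsilon)$.

*Permutation term.* Put $\mathbb B_n(s)=\sqrt{\alpha_n/\epsilon}\,\{\mathbb D_n(\vartheta_0+s\epsilon)-\mathbb D_n(\vartheta_0)\}$. For $s<t$, let $F=F^{\vartheta_0+t\epsilon}-F^{\vartheta_0+s\epsilon}\ge0$. By (4) and Lemma 4,
$$
\operatorname{Var}(\epsilon^{-1}\mathbb U_nF^2)\lesssim\frac L{T\epsilon}\to0 .
$$
Hence $\epsilon^{-1}\mathbb U_nF^2\to\kappa^2(t-s)$ in $L^2$. Also $\mathbb U_nF$ and $\mathbb U_nF^4$ are $O_p(\epsilon)$.

By polarization, the conditional covariances of $\mathbb B_n$ converge in probability to those of $\kappa\mathbb B$. The conditional Lyapunov sums are $O_p(1/(\alpha_n\epsilon))=o_p(1)$. For tightness, (7) gives
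$$
\mathbb E\sup_{s\le s'\le t}|\mathbb B_n(s')-\mathbb B_n(s)|^4\lesssim\epsilon^{-2}\{\mathbb E(\mathbb U_nF^2)^2+\mathbb EF^4/\alpha_n\}\to\kappa^4(t-s)^2 .
$$
Summing over a fine partition gives asymptotic equicontinuity. Thus $\mathbb B_n\leadsto\kappa\mathbb B$ uniformly on compact sets. Since the finite-dimensional convergence is conditional, the limit is independent of the limit of any statistic of the data.

*Sampling term.* Let $\sigma>0$. The measures $h^{-1}z^2\mathbb P(-\Delta\in dz)$ converge weakly to $z^2\nu(dz)$ plus an atom $\sigma^2$ at zero. Using (5) for the upper tail, we obtain
$$
h^{-1}\operatorname{Var}\chi(\Delta)\to W'''(\vartheta_0)^2\Sigma^2,\qquad\mathbb E\{\chi(\Delta)-\chi(0)\}^4=O(h).
$$
By Lyapunov's theorem, $\sqrt T\,\mathbb Z_n\chi\leadsto W'''(\vartheta_0)\Sigma\mathcal N$.

Let $\sigma=0$. The argument used for $\mathbb B_n$, with (18) in place of Lemma 4, shows that $\sqrt{T/\epsilon}\,\{\mathbb F_n(\vartheta_0+s\epsilon)-\mathbb F_n(\vartheta_0)\}$ converges to $\sqrt{p(\vartheta_0)}$ times a two-sided Brownian motion.

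*Conclusion.* Consider $s\mapsto\epsilon^{-2}\{\mathbb M_n(\vartheta_0+s\epsilon)-\mathbb M_n(\vartheta_0)\}$ on a compact interval, and take $\delta$ to be a fixed multiple of $\epsilon$. On the grid, (20) and Lemmas 3 and 5 express this process as an asymptotically equicontinuous process plus $o_p(1)$. The mesh of $\mathcal G_\delta$ is $o(\epsilon^2)$, so Lemma 1(a) extends the expansion to the whole interval.

For $\sigma>0$, the limit process is
$$
-\tfrac J2s^2+Js\,s_0+a_2^{3/2}\kappa\,\mathbb B(s),\qquad s_0=a_1\Sigma\mathcal N-2a_3\beta\sigma .
$$
It has an almost surely unique maximizer (Kim and Pollard, 1990, Lemma 2.6). Since $(\hat\vartheta_n-\vartheta_0)/\epsilon$ is tight, it converges in law to this maximizer (van der Vaart and Wellner, 1996, Theorem 3.2.2). The process $\mathbb B(s_0+\cdot)-\mathbb B(s_0)$ is a two-sided Brownian motion independent of $s_0$. By Brownian scaling, the maximizer is therefore $s_0$ plus an independent copy of $a_2(2\kappa/J)^{2/3}\mathcal C$. This proves Theorem 2.

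For $\sigma=0$, pass to a subsequence on which $\epsilon^{-1}(T^{-1/3},\alpha_n^{-1/3})\to(a_1,a_2)$. The limit process is
$$
-\tfrac J2s^2+(a_1^3\kappa_0^2+a_2^3\kappa^2)^{1/2}\,\mathbb B(s).
$$
The same argument gives the limit in Theorem 3, which does not depend on the subsequence.

The sufficiency statements in Corollary 1 follow from Theorem 2. For necessity, take any subsequential limit $(a_1,a_2,a_3)$; its coordinates sum to one. If $a_1=0$, the limit in Theorem 2 is almost surely nonzero, so $\sqrt T(\hat\vartheta_n-\vartheta_0)$ is not tight. If $a_1>0$, recall that $\mathcal C$ is centred and nondegenerate and that $\kappa>0$. Comparing means and variances then forces $a_2=a_3=0$. ∎
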